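# A short proof of the Moreau–Rockafellar-type formulas for the subdifferential of the supremum function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two main theorems of Correa, Hantoute, and López [*SIAM J. Optim.*, 29 (2019), pp. 1106–1130] on the subdifferential of a supremum of proper convex functions. The first concerns families on $\mathbb{R}^n$ that are upper semicontinuous in the index on a compact set of $\varepsilon$-active indices. The second concerns finite families on a locally convex space in which every active function, with one possible exception, has a continuity point in the domain of the maximum. Both are obtained, with no added hypothesis, from one multiplier statement and the classical sum rule. The multiplier statement needs only a finite subcover, Helly's theorem for finitely many polytopes, and one separation in a Euclidean space. No approximate subdifferentials, lower semicontinuous hulls, or limits of subgradients are used.

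**Key words.** supremum function, convex subdifferential, Helly's theorem, sum rule, qualification conditions

**AMS subject classifications.** 26B25, 49J52, 52A35, 90C34

## 1. Introduction

The purpose of this note is to give an elementary derivation of known formulas for the subdifferential of

$$f:=\sup_{t\in T}f_t,$$

where the $f_t:X\to\mathbb{R}\cup\{+\infty\}$ are proper convex functions, not necessarily lower semicontinuous, on a locally convex space $X$. Let $T(x)$ and $T_\varepsilon(x)$ be the sets of active and $\varepsilon$-active indices at $x$.

Suppose first that $X=\mathbb{R}^n$ and that, for some $\varepsilon_0>0$, the set $T_{\varepsilon_0}(x)$ is compact and the maps $t\mapsto f_t(z)$, $z\in\operatorname{dom}f$, are upper semicontinuous on it. Correa, Hantoute, and López proved in [7, Theorem 3] that

$$\partial f(x)=\operatorname{co}\Bigg\{\bigcup_{t\in T(x)}\partial(f_t+\mathrm{I}_{\operatorname{dom}f})(x)\Bigg\}.\tag{1}$$

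If, moreover, $\operatorname{ri}(\operatorname{dom}f_t)$ meets $\operatorname{dom}f$ for every active $t$, the same theorem gives

$$\partial f(x)=\operatorname{co}\Bigg\{\bigcup_{t\in T(x)}\partial f_t(x)\Bigg\}+\mathrm{N}_{\operatorname{dom}f}(x).\tag{2}$$

Suppose next that $X$ is arbitrary, $T$ is finite, $k_0\in T(x)$, and each of the other active functions has a continuity point in $\operatorname{dom}f$. Then [7, Theorem 9] states that

$$\partial f(x)=\operatorname{co}\Bigg\{\partial(f_{k_0}+\mathrm{I}_{\operatorname{dom}f})(x)\ \cup\bigcup_{k\in T(x)\setminus\{k_0\}}\partial f_k(x)\Bigg\}+\mathrm{N}_{\operatorname{dom}f}(x).\tag{3}$$

Unlike the classical formula of Valadier [19], these results do not need $f$ to be continuous at $x$, or anywhere else.

The subdifferentials in (1)–(3) may be empty or unbounded, and yet no closure is taken. This accounts for much of the length of the original proofs. Formula (1) is first obtained with a closed convex hull [7, Proposition 1]. That step rests on [6, Theorem 1], whose proof rests in turn on the formulas of [5] involving subgradients at nearby points. The closure is then removed by studying nets of possibly unbounded subgradients. Formula (3) depends on the same results of [5, 6], followed by a limit over finite-dimensional subspaces and the Alaoglu–Bourbaki theorem. Among later developments, [8] takes the compactly indexed formulas as its starting point, and [4] builds on the approximate subdifferential formula of [12].

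We choose the indices and the weights first, using only function values. Under either set of hypotheses, Proposition 3 shows that each $x^*\in\partial f(x)$ satisfies

$$x^*\in\partial\Bigg(\sum_{t\in J}\lambda_tf_t+\mathrm{I}_{\operatorname{dom}f}\Bigg)(x)$$

for some finite convex combination of active functions. The ordinary sum rule then splits $x^*$ and gives (1)–(3). No closure is ever introduced, so none has to be removed. The proofs of (1)–(3) rely only on the textbook facts listed in section 2.

The ingredients are classical. Lemma 1 is a Helly-type reduction to $n+1$ inequalities, of the kind found in Bohnenblust, Karlin, and Shapley [2], Rockafellar [17], Levin [14], Ben-Tal, Rosinger, and Ben-Israel [1], and Borwein [3]. For finite-valued functions, its connection with the subdifferential of a maximum is also classical; see [14] and the decomposition theorem in [13, section 4.2]. Lemma 2 is the theorem of Fan, Glicksberg, and Hoffman [11]. Combining it with the sum rule is a standard way to prove the Dubovitskii–Milyutin formula, as recalled in [16]. For finite $T$, Proposition 3 is known [20, Corollary 2.8.11], and a version with $n+1$ indices for finitely many lower semicontinuous functions appears in [4, Lemma 5].

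Our contribution is to show that these ingredients, applied on the convex set $\operatorname{dom}f$ in a form requiring no closedness or continuity, yield both theorems of [7] in full. This is the shortest proof known to us. We have not been able to compare it with the monograph [9] or with the work on discretization and reduction listed in the bibliography of [10].

Section 2 fixes the notation and states the facts we use. Section 3 proves the multiplier statement. Formulas (1) and (2) are derived in section 4 (Theorem 4), and formula (3) in section 5 (Theorem 6).

## 2. Notation and classical tools

Throughout, $X$ is a real separated locally convex space with topological dual $X^*$, and $T$ is a nonempty set. We write $\operatorname{co}A$ for the convex hull of $A$ and, in $\mathbb{R}^n$, $\operatorname{ri}A$ for its relative interior. By convention, $\operatorname{co}\emptyset=\emptyset$ and $A+\emptyset=\emptyset$. The indicator function $\mathrm{I}_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

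A function $\varphi:X\to\mathbb{R}\cup\{+\infty\}$ is *proper* if $\operatorname{dom}\varphi:=\{y\mid\varphi(y)<+\infty\}$ is nonempty. Its *subdifferential* at $x\in\operatorname{dom}\varphi$ is

$$\partial\varphi(x):=\{x^*\in X^*\mid \varphi(y)\ge\varphi(x)+\langle x^*,y-x\rangle\ \text{ for all }y\in X\},$$

and $\partial\varphi(x):=\emptyset$ at other points. The *normal cone* to a convex set $A$ is $\mathrm{N}_A(x):=\partial\mathrm{I}_A(x)$. We abbreviate "upper semicontinuous" to usc.

We use four standard facts.

*Helly's theorem* [18, Theorem 21.6]. Finitely many convex subsets of $\mathbb{R}^n$ have a common point if every $n+1$ or fewer of them do.

*Separation* [18, Theorem 11.3]. If $A\subset\mathbb{R}^m$ is nonempty and convex and $0\notin A$, then some $\lambda\ne0$ satisfies $\langle\lambda,r\rangle\ge0$ for all $r\in A$.

*Relative interiors* [18, Theorems 6.1 and 6.2]. If $A\subset\mathbb{R}^n$ is nonempty and convex, then $\operatorname{ri}A\neq\emptyset$, and the midpoint of a point of $\operatorname{ri}A$ and a point of $A$ lies in $\operatorname{ri}A$.

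*The Moreau–Rockafellar sum rule.* For proper convex functions $\varphi_1,\dots,\varphi_m$, the equality

$$\partial(\varphi_1+\dots+\varphi_m)(x)=\partial\varphi_1(x)+\dots+\partial\varphi_m(x)$$

holds at every $x$ in each of the following cases:

- (S1) $X=\mathbb{R}^n$ and the sets $\operatorname{ri}(\operatorname{dom}\varphi_i)$ have a common point [18, Theorem 23.8];
- (S2) $m=2$ and $\varphi_1$ is finite and continuous at a point of $\operatorname{dom}\varphi_2$ ([15]; [20, Theorem 2.8.7]).

Neither case requires lower semicontinuity. Both are also used in [7].

## 3. First results: reduction to finitely many active functions

We begin with two lemmas on systems of strict convex inequalities. In the first, sublevel sets are replaced by convex hulls of finitely many of their points. This device is borrowed from the proof of [18, Theorem 21.6].

**Lemma 1.** *Let $D\subset\mathbb{R}^n$ be convex, let $K$ be a nonempty compact space, and let $g_t:D\to\mathbb{R}$, $t\in K$, be convex functions such that $t\mapsto g_t(y)$ is usc for each $y\in D$. Suppose that any $n+1$ or fewer of the $g_t$ are simultaneously negative at some point of $D$. Then $\max_{t\in K}g_t(z)<0$ for some $z\in D$.*

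*Proof.* The sets $V_y:=\{t\in K\mid g_t(y)<0\}$, $y\in D$, are open. By hypothesis, their Cartesian powers $V_y^{n+1}$ cover the compact space $K^{n+1}$. Choose a finite set $Y\subset D$ such that the $V_y^{n+1}$, $y\in Y$, still cover it, and put

$$P_t:=\operatorname{co}\{y\in Y\mid g_t(y)<0\}\subset D,\qquad t\in K.$$

Since $Y$ is finite, only finitely many of these polytopes are distinct. By the choice of $Y$, any $n+1$ or fewer of them share a point of $Y$. Helly's theorem therefore gives a point $z$ lying in every $P_t$.

By convexity, $g_t$ is negative on $P_t$, so $g_t(z)<0$ for all $t\in K$. Finally, the usc function $t\mapsto g_t(z)$ attains its maximum on $K$. ∎

**Lemma 2** (Fan–Glicksberg–Hoffman [11]). *Let $D\subset X$ be nonempty and convex, let $S$ be a nonempty finite set, and let $g_t:D\to\mathbb{R}$, $t\in S$, be convex functions with $\max_{t\in S}g_t\ge0$ on $D$. Then there are $\lambda_t\ge0$ with $\sum_{t\in S}\lambda_t=1$ and $\sum_{t\in S}\lambda_tg_t\ge0$ on $D$.*

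*Proof.* The set

$$A:=\{r\in\mathbb{R}^S\mid\text{there is }y\in D\text{ with }g_t(y)<r_t\text{ for all }t\in S\}$$

is nonempty and convex, and $0\notin A$. Take $\lambda\neq0$ with $\langle\lambda,r\rangle\ge0$ on $A$. Increasing a coordinate of a point of $A$ keeps it in $A$, so all $\lambda_t\ge0$, and we may normalize their sum to $1$. For $y\in D$ and $\eta>0$, the point $(g_t(y)+\eta)_{t\in S}$ lies in $A$. Hence $\sum_t\lambda_tg_t(y)\ge-\eta$, and $\eta$ is arbitrary. ∎

From now on, $f_t:X\to\mathbb{R}\cup\{+\infty\}$, $t\in T$, are proper convex functions, and

$$f:=\sup_{t\in T}f_t,\qquad D:=\operatorname{dom}f.$$

The set $D$ is convex, and every $f_t$ is real-valued on it. For $x\in D$ and $\varepsilon\ge0$, let

$$T_\varepsilon(x):=\{t\in T\mid f_t(x)\ge f(x)-\varepsilon\},\qquad T(x):=T_0(x).$$

For $x\notin D$ these sets are taken to be empty. Both sides of (1)–(3) are then empty, so only points $x\in D$ need attention.

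If $t\in T(x)$, then $f_t\le f_t+\mathrm{I}_D\le f$, with equality at $x$. The definitions thus give

$$\partial f_t(x)\subset\partial(f_t+\mathrm{I}_D)(x)\subset\partial f(x),\qquad \partial f(x)+\mathrm{N}_D(x)\subset\partial f(x).\tag{4}$$

Since $\partial f(x)$ is convex, (4) proves the inclusion "$\supset$" in each of (1)–(3). The opposite inclusions all come from the next result.

**Proposition 3.** *Let $x\in D$ and $x^*\in\partial f(x)$. Assume that either*

(a) *$T$ is finite, or*

(b) *$X=\mathbb{R}^n$, $T$ is a topological space, and there is $\varepsilon_0>0$ such that $T_{\varepsilon_0}(x)$ is compact and $t\mapsto f_t(z)$ is usc on $T_{\varepsilon_0}(x)$ for every $z\in D$.*

*Then there are a nonempty finite set $J\subset T(x)$ and numbers $\lambda_t>0$, $t\in J$, with sum $1$, such that*

$$x^*\in\partial\Bigg(\sum_{t\in J}\lambda_tf_t+\mathrm{I}_D\Bigg)(x).\tag{5}$$

*In case* (b) *one can take $|J|\le n+1$.*

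*Proof.* For $y\in D$, put

$$g_t(y):=f_t(y)-f(x)-\langle x^*,y-x\rangle,\qquad g(y):=\sup_{t\in T}g_t(y).$$

Then $0\le g<+\infty$ on $D$. Also $g_t(x)\le0$, with equality exactly when $t\in T(x)$. We claim that there is a nonempty finite set $S\subset T$ such that

$$\max_{t\in S}g_t\ge0\quad\text{on }D.\tag{6}$$

In case (a), take $S=T$. In case (b), let $K:=T_{\varepsilon_0}(x)$, which is nonempty because $\varepsilon_0>0$. Suppose that (6) fails for every nonempty $S\subset K$ with $|S|\le n+1$. Lemma 1 then gives $z\in D$ and $\delta>0$ with $g_t(z)\le-\delta$ for all $t\in K$. For $t\notin K$ we have $g_t(x)<-\varepsilon_0$. Hence, by convexity, for $0<s<1$,

$$g_t\big((1-s)x+sz\big)\le\begin{cases}-s\delta&\text{if }t\in K,\\ -(1-s)\varepsilon_0+s\,g(z)&\text{if }t\in T\setminus K.\end{cases}$$

Both bounds are independent of $t$ and are negative for small $s$. This contradicts $g\ge0$ on $D$, and proves the claim with $|S|\le n+1$.

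By (6) and Lemma 2, after discarding zero weights, there are a nonempty set $J\subset S$ and numbers $\lambda_t>0$, $t\in J$, with sum $1$, such that

$$\sum_{t\in J}\lambda_tg_t(y)\ge0\quad\text{for all }y\in D.\tag{7}$$

At $y=x$ every term of this sum is nonpositive, so every term vanishes. Thus $J\subset T(x)$ and $f(x)=\sum_{t\in J}\lambda_tf_t(x)$. With this equality, (7) is exactly the subgradient inequality defining (5). ∎

## 4. The supremum function in finite dimensions

The following statement is [7, Theorem 3]. The Hausdorff property of $T$ assumed there is not needed.

**Theorem 4.** *Let $X=\mathbb{R}^n$, let $T$ be a topological space, and let $x\in\mathbb{R}^n$. Assume that there is $\varepsilon_0>0$ such that*

(i) *$T_{\varepsilon_0}(x)$ is compact;*

(ii) *$t\mapsto f_t(z)$ is usc on $T_{\varepsilon_0}(x)$ for every $z\in\operatorname{dom}f$.*

*Then formula* (1) *holds. If, in addition,*

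$$\operatorname{ri}(\operatorname{dom}f_t)\cap\operatorname{dom}f\ne\emptyset\quad\text{for all }t\in T(x),\tag{8}$$

*then formula* (2) *holds.*

*Proof.* By (4), only the inclusions "$\subset$" remain. Let $x^*\in\partial f(x)$, and take $J$ and $(\lambda_t)_{t\in J}$ from Proposition 3(b). The function in (5) is the sum of the proper convex functions $\lambda_t(f_t+\mathrm{I}_D)$, $t\in J$. They all have the same domain $D$, and $\operatorname{ri}D\neq\emptyset$. So (S1) applies and gives

$$x^*\in\sum_{t\in J}\lambda_t\,\partial(f_t+\mathrm{I}_D)(x).\tag{9}$$

This proves (1).

Now assume (8). For $t\in J$, pick $a\in\operatorname{ri}(\operatorname{dom}f_t)\cap D$ and $b\in\operatorname{ri}D\subset\operatorname{dom}f_t$. Their midpoint lies in both $\operatorname{ri}(\operatorname{dom}f_t)$ and $\operatorname{ri}D$, so (S1) yields

$$\partial(f_t+\mathrm{I}_D)(x)=\partial f_t(x)+\mathrm{N}_D(x).$$

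Since $\mathrm{N}_D(x)$ is convex, (9) becomes $x^*\in\sum_{t\in J}\lambda_t\partial f_t(x)+\mathrm{N}_D(x)$. This proves (2). ∎

*Remark* 1. The proof takes no limit of subgradients, so their unboundedness causes no difficulty. The closedness of the convex hull in (1), which occupies most of the proof of [7, Theorem 3], is now a consequence: that hull equals the closed set $\partial f(x)$.

The auxiliary result [7, Proposition 2] also becomes a consequence, in the form without closures stated in [8, Proposition 1]. It is not used in section 5. Let $\mathcal{F}(x)$ be the family of finite-dimensional linear subspaces of $X$ that contain $x$.

**Corollary 5.** *Let $X$ be a separated locally convex space, let $T$ be a topological space, and let $x\in D$ satisfy* (i) *and* (ii) *for some $\varepsilon_0>0$. Then*

$$\partial f(x)=\bigcap_{L\in\mathcal{F}(x)}\operatorname{co}\Bigg\{\bigcup_{t\in T(x)}\partial(f_t+\mathrm{I}_{L\cap D})(x)\Bigg\}.$$

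*Proof.* As in (4), the set indexed by $L$ is contained in $\partial(f+\mathrm{I}_L)(x)$. Every point of $X$ lies in some $L\in\mathcal{F}(x)$, so "$\supset$" holds.

Conversely, let $x^*\in\partial f(x)$ and $L\in\mathcal{F}(x)$. The restrictions $f_t|_L$ are proper, have the same $\varepsilon$-active sets at $x$, and satisfy (i) and (ii). By Theorem 4, $x^*|_L$ is a finite convex combination $\sum_{t\in J}\lambda_tu_t$, where $J\subset T(x)$ and $u_t$ is a subgradient of $(f_t+\mathrm{I}_D)|_L$ at $x$.

Extend each $u_t$ to $u_t^*\in X^*$ by the Hahn–Banach theorem. The functional $w^*:=x^*-\sum_{t\in J}\lambda_tu_t^*$ vanishes on $L$. Hence $u_t^*+w^*\in\partial(f_t+\mathrm{I}_{L\cap D})(x)$, and $x^*=\sum_{t\in J}\lambda_t(u_t^*+w^*)$. ∎

## 5. The max function in infinite dimensions

For finite $T$, Proposition 3 uses only Lemma 2, whose separation takes place in $\mathbb{R}^T$ whatever the dimension of $X$. This leads directly to [7, Theorem 9].

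**Theorem 6.** *Let $X$ be a separated locally convex space, let $T$ be finite, and let $x\in\operatorname{dom}f$ and $k_0\in T(x)$. Assume that each $f_k$, $k\in T(x)\setminus\{k_0\}$, is continuous at a point of $\operatorname{dom}f$, which may depend on $k$. Then formula* (3) *holds. If $f_{k_0}$ is also continuous at a point of $\operatorname{dom}f$, then formula* (2) *holds.*

*Proof.* Again, (4) leaves only the inclusions "$\subset$". Let $x^*\in\partial f(x)$, and take $J$ and $(\lambda_k)_{k\in J}$ from Proposition 3(a). Write the function in (5) as $\sum_{k\in J\setminus\{k_0\}}\lambda_kf_k+h$, where

$$h:=\begin{cases}\lambda_{k_0}(f_{k_0}+\mathrm{I}_D)&\text{if }k_0\in J,\\ \mathrm{I}_D&\text{if }k_0\notin J.\end{cases}$$

Split off the terms $\lambda_kf_k$, $k\in J\setminus\{k_0\}$, one at a time. At each step the remaining sum includes $h$, so its domain is exactly $D$, and the term being removed is finite and continuous at a point of $D$. Thus (S2) applies at every step, and

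$$x^*\in\sum_{k\in J\setminus\{k_0\}}\lambda_k\,\partial f_k(x)+\partial h(x),\tag{10}$$

where a sum over no indices is $\{0\}$.

If $k_0\in J$, then $\partial h(x)=\lambda_{k_0}\partial(f_{k_0}+\mathrm{I}_D)(x)$. So $x^*$ lies in the convex hull in (3), and it suffices to note that $0\in\mathrm{N}_D(x)$. If $k_0\notin J$, then the weights in (10) sum to $1$ and $\partial h(x)=\mathrm{N}_D(x)$. In both cases $x^*$ belongs to the right-hand side of (3).

Finally, if $f_{k_0}$ is continuous at a point of $D$, the same splitting applies to every $k\in J$. It gives $x^*\in\sum_{k\in J}\lambda_k\partial f_k(x)+\mathrm{N}_D(x)$, which proves (2). ∎

*Remark* 2. The proof explains why the inactive functions need no continuity assumption. Evaluating (7) at $x$ eliminates them before the sum rule is applied, and after that they enter only through the set $D$.
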